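# ACCELERATING THE LATTICE FREE FIELD BY LOCAL LINEAR DRIFTS

Claude

*Autonomous unpublished manuscript*

Let $\pi$ be the Gaussian free field with zero boundary values on a cube of side $L$ in $\mathbb Z^d$. The diffusion $dX=\Delta X\,dt+\sqrt2\,dW$ needs a time of order $L^2$ to approach $\pi$. We keep the noise and add a linear drift $CX$ that preserves $\pi$ exactly. The drift is required to be local, in the sense that $\sum_y|C(x,y)|(1+|x-y|)^{d+3}$ is bounded on average over the sites $x$, uniformly in $L$. We prove that the best relaxation time in this class is $L^{1+o(1)}$ for $d=1,2$ and is of order $L^2$ for $d\ge3$. On the square we construct a drift with spectral gap at least $c/L$ and relaxation time $O(L\log L)$. It is a lattice version of a flow of conformal automorphisms of the square. Its coefficients have stretched exponential tails and grow like $L/r$ at distance $r$ from two of the corners. Some growth is necessary: if the locality bound is imposed at every site, the relaxation time on the square is again of order $L^2$.

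*AMS subject classifications.* Primary 60J60, 82C27; secondary 65C05, 60G15.

*Key words and phrases.* Critical slowing down, dynamical exponent, nonreversible diffusion, Gaussian free field, conformal invariance.

## 1. Introduction

Local stochastic dynamics for a massless field become slow as the lattice grows. On a lattice of side $L$ the relaxation time behaves like $L^z$, and for the free field the usual dynamics have $z=2$. See Goodman and Sokal (1989) for background and Ganguly and Gheissari (2023) for a sharp result in the plane. Masaoka, Soejima and Watanabe (2024) obtain $z\ge2$ for a broad class of local reversible critical dynamics. We ask how far $z$ can be lowered by giving up reversibility alone.

Hwang, Hwang-Ma and Sheu (1993) showed that a linear drift preserving a Gaussian law can raise the convergence rate from the least eigenvalue of the inverse covariance to the mean eigenvalue. Their example was the Laplacian on an $L\times L$ square, whose mean eigenvalue does not depend on $L$. They suggested that critical slowing down might be avoided in this way. Optimal drifts were later constructed by Lelièvre, Nier and Pavliotis (2013) and Wu, Hwang and Chu (2014); see also Guillin and Monmarché (2016) and Arnold and Signorello (2022). These constructions impose no locality on the drift.

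Local methods with $z=1$ are known when the noise may be changed. Overrelaxation injects a vanishing amount of noise per sweep [Adler (1981), Neuberger (1987)]. Hybrid Monte Carlo adds momenta and refreshes them rarely [Kennedy and Pendleton (2001)]. With noise of fixed strength, nonlinear transport gives $z=3/2$ for the totally asymmetric exclusion process on a circle [Schmid and Sly (2022)], and a logarithmic gain for the anisotropic KPZ equation in the plane [Cannizzaro, Erhard and Toninelli (2023)]. We know of no earlier local drift that preserves the planar free field and lowers $z$ with the noise unchanged.

Let $\Lambda=\{1,\dots,L-1\}^d$, and let $\Delta$ be the lattice Laplacian on $\Lambda$ with zero boundary values. Put $\|\varphi\|_E^2=\langle\varphi,-\Delta\varphi\rangle$, and let $\pi$ have density proportional to $\exp(-\frac12\|\varphi\|_E^2)$ on $\mathbb R^\Lambda$. Consider

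$$dX(t)=BX(t)\,dt+\sqrt2\,dW(t),\qquad B=\Delta+C,\quad X(0)=\varphi_0. \tag{1.1}$$

Call the real matrix $C$ *admissible* if $\langle\Delta\varphi,C\varphi\rangle=0$ for all $\varphi$. By Theorem 3.1 of Hwang, Hwang-Ma and Sheu (1993), this is the condition for $\pi$ to be the equilibrium of (1.1). Call $C$ *$M$-local* if

$$L^{-d}\sum_{x\in\Lambda}N(x)\le M,\qquad N(x)=\sum_{y\in\Lambda}|C(x,y)|\,(1+|x-y|)^{d+3}. \tag{1.2}$$

Averaging over $x$ is analogous to fixing the total number of updates per unit time. The *relaxation time* is

$$\tau(C)=\inf\{t:\|e^{tB}\|_E\le\tfrac12\}.$$

Our results give, for each sufficiently large fixed $M$ and with the infimum taken over admissible $M$-local $C$,

$$\begin{aligned}cL&\le\inf_C\tau(C)\le KL\log L, && d=1,2,\\ cL^2&\le\inf_C\tau(C)\le L^2, && d\ge3.\end{aligned} \tag{1.3}$$

Section 2 relates $\tau$ to the convergence of $X(t)$ and treats $d=1$, which is elementary.

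Section 3 contains the main construction, for the square. In the continuum, the planar Dirichlet integral is conformally invariant, so a flow of conformal automorphisms preserves the free field. We use the flow running from one corner to the opposite one. It compresses long waves into a corner, where the Laplacian damps them. Its velocity is an elliptic function with poles at the other two corners.

The difficulty is that the lattice has no conformal symmetry, whereas $\pi$ must be preserved exactly. We replace multiplication by the elliptic function with a Cauchy matrix in Fourier space. This matrix commutes with a lattice Cauchy–Riemann operator up to an error of rank two. The error sits at the poles, where the gradient of the field vanishes by symmetry. This is a lattice counterpart of the conformal Ward identity of Belavin, Polyakov and Zamolodchikov (1984). Decay then follows from a positive commutator estimate in the spirit of Mourre (1981).

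Section 4 proves the lower bounds. An admissible local drift is, on the scale of the cube, an infinitesimal symmetry of the Green function; compare the continuum symmetries of the Laplacian in Eastwood (2005). A cube of dimension at least three has no such symmetry. The square has none that fixes all four corners, and this gives $\tau(C)\ge cL^2$ for $d=2$ when $N(x)\le M$ at every site.

These results concern the dynamical exponent of (1.1). We do not propose a rival to Fourier or multigrid sampling of the free field. The lower bounds are for $\tau$, which is stronger information than the spectral gap in an upper bound but weaker in a lower bound, and they cover linear drifts only. We leave open whether the logarithm in (1.3) is needed, and whether an exactly admissible drift of fixed finite range can lower $z$ on the square.

## 2. Preliminary results for general dimension

The letters $c$ and $K$ denote positive constants independent of $L$. An unmarked norm is the $\ell^2$ norm, and $G=(-\Delta)^{-1}$. Admissibility says that $CG$ is skew symmetric. We extend functions on $\Lambda$ to $\mathbb Z^d$ so that they are odd and $2L$-periodic in each coordinate. This extension commutes with the Laplacian.

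**PROPOSITION 2.1.** *Let $C$ be admissible and $\varphi_t=e^{tB}\varphi_0$. Then*

$$\frac d{dt}\|\varphi_t\|_E^2=-2\|\Delta\varphi_t\|^2, \tag{2.1}$$

*and $c\le\tau(C)\le L^2$. For $t<\tau(C)$, some linear function of $X(t)$ has at most three quarters of its equilibrium variance. For $t\ge\tau(C)$,*

$$\|\mathrm{Law}(X(t))-\pi\|_{TV}\le\|e^{tB}\|_E\|\varphi_0\|_E+L^{d/2}\|e^{tB}\|_E^2. \tag{2.2}$$

PROOF. Admissibility gives (2.1). The bounds on $\tau$ follow because the spectrum of $-\Delta$ lies in $[4d/L^2,4d]$.

Put $R_t=(-\Delta)^{1/2}e^{tB}(-\Delta)^{-1/2}$, so that $\|R_t\|=\|e^{tB}\|_E$. Since $\pi$ is invariant, $(-\Delta)^{1/2}X(t)$ is Gaussian with mean $R_t(-\Delta)^{1/2}\varphi_0$ and covariance $I-R_tR_t'$. This proves the statement about the variance. Pinsker's inequality and the formula for Gaussian relative entropy give (2.2). □

**LEMMA 2.2.** *Let $C$ be admissible, and let $F\subset\Lambda\cap[L/4,3L/4]^d$ contain at least $\varepsilon L^d$ sites. Suppose that*

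$$\|C\psi\|_{\ell^2(F)}\le K_0\|\Delta\psi\|+\gamma\|\psi\|_E\qquad\text{for all }\psi.$$

*Then $\tau(C)\ge c\min(L^2,L/\gamma)$, where $c$ depends only on $d,\varepsilon,K_0$.*

PROOF. Let $f=1_F$ and $\varphi_0=Gf$. Projecting $f$ onto the first eigenvector of $-\Delta$ gives

$$\|\varphi_0\|_E^2=\langle f,Gf\rangle\ge cL^2\|f\|^2. \tag{2.3}$$

By (2.1), $\|\varphi_t\|_E\le\|\varphi_0\|_E$ and $\int_0^t\|\Delta\varphi_s\|\,ds\le\sqrt t\,\|\varphi_0\|_E$. Integrating the derivative of $\langle f,\varphi_t\rangle$, we obtain

$$\|\varphi_0\|_E\|\varphi_t\|_E\ge\langle f,\varphi_t\rangle\ge\|\varphi_0\|_E^2\Big(1-K\,\frac{\sqrt t+\gamma t}{L}\Big).\qquad\square$$

REMARK 2.1. If $C=S\Delta$ with $S$ skew symmetric and bounded in norm, the lemma gives $\tau\ge cL^2$. This covers the shift and circulant drifts of Hwang, Hwang-Ma and Sheu (1993).

Running the reversible dynamics at site-dependent speeds $w(x)$ of bounded mean does not help either. Let $f$ be the indicator of the central sites where $w\le K$. The linear test function $\langle f,\cdot\rangle$ and (2.3) bound the spectral gap by $\langle f,wf\rangle/\langle f,Gf\rangle\le K/L^2$.

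EXAMPLE. *The interval.* For $d=1$ define

$$C\varphi(x)=\frac{x(L-x)}{L^2}\big(\varphi(x+1)-\varphi(x-1)\big)+\frac{2x-L}{L^2}\,\varphi(x).$$

This expression sends the function $x$ to $x/L$ and the function $L-x$ to $-(L-x)/L$. Since $G(x,y)=x(L-y)/L$ for $x\le y$, it follows that

$$(CG)(x,y)=L^{-1}\operatorname{sign}(y-x)\,G(x,y),$$

the diagonal value zero being checked by substitution. So $C$ is admissible, and clearly $N(x)\le K$.

The off-diagonal entries of $B$ are nonnegative, and $Bh\le-h/L$ on $\Lambda$ for $h(x)=L-x$. Hence $e^{tB}$ has norm at most $Le^{-t/L}$ on $\ell^\infty$. Comparing norms gives $\|e^{tB}\|_E\le2L^2e^{-t/L}$, which proves the upper bound in (1.3) for $d=1$.

## 3. The planar case

Now $d=2$, and we identify $\mathbb R^2$ with $\mathbb C$. On the torus $\mathbb C/(2\mathbb Z+2i\mathbb Z)$, let $H$ be the mean zero solution of $H_{11}+H_{22}=\delta_1-\delta_i$, where subscripts denote derivatives. It is even in each coordinate. Put

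$$v=H_1-iH_2.$$

**LEMMA 3.1.** *The function $v$ is elliptic, has simple poles at $1$ and $i$, and vanishes at $0$ and $1+i$. There is a real $\kappa\ne0$ such that $\Phi=\kappa^{-1}H(\cdot+1)$ satisfies*

$$(\operatorname{Re}v,\operatorname{Im}v)\cdot\nabla\Phi=1 \tag{3.1}$$

*away from these four points. At $1$ and $i$, $\Phi$ is smooth and $\nabla\Phi=0$.*

PROOF. The function $H$ is harmonic apart from two logarithmic singularities, so $v$ is elliptic with the stated poles. Being odd and periodic, $v$ vanishes at $0$ and $1+i$. Thus $v(z)v(z+1)$ has no poles and equals a nonzero constant $\kappa$. This constant is real because $v$ is real on the real axis. Finally, $\Phi_1-i\Phi_2=v(\cdot+1)/\kappa$, which gives the remaining assertions. □

We work with complex functions on $\mathbb T=(\mathbb Z/2L\mathbb Z)^2$. The corners of the square are

$$o_1=(L,0),\quad o_2=(0,L),\quad o_3=(0,0),\quad o_4=(L,L).$$

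Let $r(x)$ be the distance on the torus from $x$ to $\{o_1,o_2\}$, and put

$$w(x)=\frac{L}{1+r(x)}.$$

Then $w\ge c$ and $\sum_xw(x)\le KL^2$.

For $k\in(\pi/L)\mathbb Z^2\cap(-\pi,\pi]^2$ let $e_k(x)=e^{ik\cdot x}$. Define

$$p(k)=2\sin\frac{k_1}2+2i\sin\frac{k_2}2,\qquad \partial e_k=i\,\overline{p(k)}\,e_k,\qquad\bar\partial e_k=i\,p(k)\,e_k.$$

Then $\partial\bar\partial=\Delta$ and $\partial^*=-\bar\partial$.

Fix a real cutoff function $\chi$ that is supported in $[-1,1]^2$, even in each coordinate and equal to $1$ near $0$. We take it in the Gevrey class of order two, so its derivatives of order $n$ are bounded by $K^{n+1}(n!)^2$. For $q\in(\pi/L)\mathbb Z^2$ put

$$s(q)=\frac{e^{-iq\cdot o_1}-e^{-iq\cdot o_2}}{4L}.$$

Both exponentials equal $\pm1$, and $s(0)=0$. The drift is defined by

$$Ve_k=\sum_{l\ne k}\frac{s(l-k)\,\chi(l)\chi(k)}{i\,(p(l)-p(k))}\,e_l,\qquad C=V\partial+V^*\bar\partial. \tag{3.2}$$

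**PROPOSITION 3.2.** *The operator $C$ is real and preserves the functions that are odd in each coordinate, so it defines a matrix on $\Lambda$. For such functions $\varphi$,*

$$\partial C\varphi=(A-A^*)\,\partial\varphi,\qquad A=\partial V. \tag{3.3}$$

*In particular, $C$ is admissible.*

PROOF. For $l\ne k$, the $(l,k)$ entry of $C$ in the Fourier basis is

$$2s(l-k)\,\chi(l)\chi(k)\,\operatorname{Re}\frac{\overline{p(k)}}{p(l)-p(k)}.$$

It is real, and it is unchanged when the same coordinate of both $l$ and $k$ changes sign. Hence $C$ is real and commutes with both reflections.

By (3.2), $\Theta=\bar\partial V-V\bar\partial$ has the real symmetric matrix $s(l-k)\chi(l)\chi(k)$. Since $s(l-k)=s(l+k)$, it annihilates every $u$ with $u(-x)=-u(x)$. Taking adjoints gives $\partial V^*=V^*\partial+\Theta$.

Let $\varphi$ be odd in each coordinate. Its Fourier coefficients are even under $k\mapsto-k$ and vanish when $k_1$ or $k_2$ equals $\pi$. Since $p$ is odd, $\partial\varphi$ and $\bar\partial\varphi$ are odd under $x\mapsto-x$. Therefore $\Theta\bar\partial\varphi=0$, and

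$$\partial C\varphi=\partial V\partial\varphi+V^*\partial\bar\partial\varphi=(\partial V+V^*\bar\partial)\,\partial\varphi.$$

This is (3.3), because $A^*=-V^*\bar\partial$. For real $\varphi$, the number $\langle-\Delta\varphi,C\varphi\rangle=\langle\partial\varphi,(A-A^*)\partial\varphi\rangle$ is both real and imaginary, so it is zero. □

To prove locality we need an estimate for Fourier series. In its statement, $|x|$ is the distance from $x\in\mathbb R^2$ to $2L\mathbb Z^2$.

**LEMMA 3.3.** *Let $\nu\in\{-1,0\}$, and suppose that $|D^\alpha f(q)|\le|q|^{\nu-|\alpha|}$ on $\mathbb R^2\setminus\{0\}$ for $|\alpha|\le3$. Then, away from $2L\mathbb Z^2$, the distribution*

$$(2L)^{-2}\sum_{0\ne q\in(\pi/L)\mathbb Z^2}f(q)e^{iq\cdot x}$$

*is a continuous function bounded by $K|x|^{-2-\nu}$. If $f$ is supported in $[-2,2]^2$, the sum is also bounded by $K$ everywhere.*

PROOF. Use a smooth dyadic partition of unity to split $f$ into pieces supported in $\lambda/2\le|q|\le2\lambda$. Only $\lambda\ge1/L$ contributes. Each piece has $O(\lambda^2L^2)$ terms and contributes $O(\lambda^{2+\nu})$.

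Take $x\in[-L,L]^2$ and choose $j$ with $|x_j|\ge|x|/2$. Since $|e^{i\pi x_j/L}-1|\ge2|x_j|/L$, three summations by parts in $q_j$ improve the bound by a factor $K(\lambda|x|)^{-3}$. Now sum $\lambda^{2+\nu}\min\{1,(\lambda|x|)^{-3}\}$ over $\lambda$. □

**LEMMA 3.4.** *Each of $V\partial$ and $A$ acts on periodic functions as $u\mapsto\sum_{z\in\mathbb Z^2}h(x,z)u(x+z)$, with a kernel satisfying*

$$|h(x,z)|\le Kw(x)\,e^{-c|z|^{1/2}}. \tag{3.4}$$

*For $A$, the first moment $m(x)=\sum_zh(x,z)\,z$ satisfies*

$$\operatorname{Re}m(x)=(\operatorname{Re}v,\operatorname{Im}v)(x/L)+O\big(L/r(x)^2\big),\qquad r(x)\ge1. \tag{3.5}$$

PROOF. We have $Ae_k(x)=\sigma(x,k)e_k(x)$, where

$$\sigma(x,k)=\sum_{q\ne0}s(q)f(q,k)e^{iq\cdot x},\qquad f(q,k)=\chi(k+q)\chi(k)\,\frac{\overline{p(k+q)}}{p(k+q)-p(k)}.$$

For $V\partial$ the numerator is $\overline{p(k)}$. These formulas make sense for all real $k$. Define $h$ by the Fourier expansion $\sigma(x,k)=\sum_zh(x,z)e^{ik\cdot z}$ on $[-\pi,\pi]^2$. This gives the stated form of the operators.

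On the support of $f$,

$$p(k+q)-p(k)=q_1\gamma_1+iq_2\gamma_2,\qquad\gamma_j=\int_0^1\cos\frac{k_j+tq_j}2\,dt\ge\cos\frac12.$$

The numerator and denominator extend to entire functions of $k$. The denominator has modulus at least $|q|/2$ on a complex neighborhood of fixed size. Cauchy's estimates and Leibniz's rule therefore give

$$|D_q^\alpha D_k^\beta f|\le K^{|\beta|+1}(|\beta|!)^2\,|q|^{-1-|\alpha|},\qquad|\alpha|\le3.$$

Lemma 3.3, applied at $x-o_1$ and $x-o_2$, yields $|D_k^\beta\sigma|\le K^{|\beta|+1}(|\beta|!)^2w(x)$. The function $\sigma$ has compact support in $k$, so integration by parts gives $|z|^n|h(x,z)|\le K^{n+1}(n!)^2w(x)$. Taking $n$ to be the integer part of a small multiple of $|z|^{1/2}$ proves (3.4).

Next, $m(x)=-i\nabla_k\sigma(x,0)$. Near $q=0$ we have $p(q)=q_1+iq_2+O(|q|^3)$ and $\nabla p(q)-\nabla p(0)=O(|q|^2)$, with smooth remainders. Differentiating $f$ shows that

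$$\nabla_kf(q,0)-\frac{(1,-i)}{q_1+iq_2}$$

satisfies the hypothesis of Lemma 3.3 with $\nu=0$, up to a constant factor. By the definition of $H$, the Fourier series of $v(x/L)$ is

$$\sum_{q\ne0}\frac{s(q)\,e^{iq\cdot x}}{i(q_1+iq_2)}.$$

Hence $m(x)=(1,-i)\,v(x/L)+O(L/r^2)$, which gives (3.5). □

**THEOREM 3.5.** *For $d=2$, the matrix $C$ defined by (3.2) is admissible and satisfies*

$$|C(x,y)|\le\frac{KL}{1+r(x)}\,e^{-c|x-y|^{1/2}}. \tag{3.6}$$

*In particular, it is $M$-local with $M$ independent of $L$. Moreover,*

$$\|e^{t(\Delta+C)}\|_E\le KL\,e^{-ct/L},\qquad t\ge0. \tag{3.7}$$

*Thus every eigenvalue of $\Delta+C$ has real part at most $-c/L$, and $\tau(C)\le KL\log L$.*

PROOF. On periodic functions, the kernel of $C$ is twice the real part of the kernel of $V\partial$. The entry $C(x,y)$ is a signed sum of this kernel over the mirror images of $y$. No image is closer to $x$ than $y$ is, so (3.4) implies (3.6).

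For (3.7) we may assume that $L$ is large, by (2.1). We shall prove the decay of a weighted energy.

*The weight.* Let $\rho(x)=\sqrt L+\operatorname{dist}(x,\{o_3,o_4\})$. Near $o_j$, $j=3,4$, the function $\Phi(x/L)$ is a constant multiple of $\log(|x-o_j|/L)$ plus a smooth function of $x/L$. Fix a smooth function $\ell$ that is constant near $0$ and equals $\log$ on $[1,\infty)$. Replace $\log|x-o_j|$ by $\log\sqrt L+\ell(|x-o_j|/\sqrt L)$, and call the resulting smooth periodic function $g$. Then

$$|\nabla g|\le\frac K{w\rho},\qquad|\nabla^2g|\le\frac K{\rho^2},\qquad|g(x+z)-g(x)|\le K\log(2+|z|). \tag{3.8}$$

The first bound uses the vanishing of $\nabla\Phi$ at the poles of $v$. At every point either $r\ge L/2$ or $\rho\ge L/2$, so

$$w/\rho^2\le K/L. \tag{3.9}$$

Put $\omega=e^{\theta g}$, where $\theta\in(0,1]$ will be chosen at the end. Until then, no constant depends on $\theta$. Taylor's formula, (3.8) and $\rho(x+z)\ge\rho(x)/(1+|z|)$ give

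$$\big|\omega(x+z)-\omega(x)-\theta\omega(x)\,z\cdot\nabla g(x)\big|\le K\theta\,\frac{\omega(x)}{\rho(x)^2}\,(2+|z|)^K. \tag{3.10}$$

*The weighted energy.* Let $u=\partial\varphi_t$. By (3.3), $\dot u=\Delta u+(A-A^*)u$. Also $\sum_{\mathbb T}|u|^2=4\|\varphi_t\|_E^2$ and $u(-x)=-u(x)$. Set

$$\mathcal E=\sum_{x\in\mathbb T}\omega(x)|u(x)|^2,\qquad\mathcal D=\sum_{x\in\mathbb T}\omega(x)\sum_{y\sim x}|u(y)-u(x)|^2.$$

Summation by parts gives

$$\dot{\mathcal E}=-\mathcal D+\sum_x(\Delta\omega)|u|^2+2\operatorname{Re}\langle u,(\omega A-A\omega)u\rangle. \tag{3.11}$$

By (3.10), $|\Delta\omega|\le K\theta\omega w/\rho^2$. With $h$ the kernel of $A$,

$$(\omega A-A\omega)u(x)=-\sum_zh(x,z)\big(\omega(x+z)-\omega(x)\big)u(x+z).$$

Write $u(x+z)=u(x)+\big(u(x+z)-u(x)\big)$. The first part contributes

$$-\theta\omega(x)\big(m\cdot\nabla g+O(w/\rho^2)\big)u(x).$$

For the second part, (3.4) and (3.8)–(3.10) give

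$$|h(x,z)|\,|\omega(x+z)-\omega(x)|\le K\theta L^{-1/2}\omega(x)\,e^{-c|z|^{1/2}}.$$

Telescoping along a shortest lattice path, and using the last bound in (3.8), gives

$$\sum_x\omega(x)|u(x+z)-u(x)|^2\le K(2+|z|)^K\mathcal D.$$

By the Cauchy–Schwarz inequality, (3.11) becomes

$$\dot{\mathcal E}\le-\mathcal D-\theta\sum_x\omega\,\mu\,|u|^2+K\theta L^{-1/2}\sqrt{\mathcal E\mathcal D}, \tag{3.12}$$

where $\mu=2\operatorname{Re}m\cdot\nabla g-Kw/\rho^2$.

*The sign of $\mu$.* First, $|\mu|\le K/L$ everywhere. If $r\le L/2$, this follows from $|m|\le Kw$, $\rho\ge L/2$, (3.8) and (3.9). If $r>L/2$, use instead $|\operatorname{Re}m|\le K\rho/L$, which follows from (3.5) because $v$ vanishes at $0$ and $1+i$.

Now let $x$ be at distance at least $R\sqrt L$ from all four corners, where $R\ge1$. Then (3.1), (3.5) and (3.8) give

$$\mu=\frac2L+O\Big(\frac1{r\rho}+\frac w{\rho^2}\Big)=\frac2L+O\Big(\frac1{RL}\Big).$$

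Fix $R$ so large that $\mu\ge1/L$ at all such points.

*The corners.* The remaining points lie in four lattice squares of half-side $\lceil R\sqrt L\rceil$ centered at the corners. Since $u(o_j+z)=-u(o_j-z)$, the mean of $u$ on each square is zero. Since $|\nabla g|\le K/\sqrt L$, the weight $\omega$ varies by a bounded factor on each square. By the Poincaré inequality, the sum of $\omega|u|^2$ over the four squares is at most $KL\mathcal D$.

Substituting these facts into (3.12), we find

$$\dot{\mathcal E}\le-(1-K\theta)\mathcal D-\frac\theta L\mathcal E+K\theta L^{-1/2}\sqrt{\mathcal E\mathcal D}\le-(1-K'\theta)\mathcal D-\frac\theta{2L}\mathcal E.$$

Choose $\theta$, independently of $L$, so small that $K'\theta\le1$ and $\max\omega/\min\omega\le L^2$. The latter is possible by (3.8). Gronwall's inequality now proves (3.7). □

The tails of $C$ can be discarded with a negligible error.

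**COROLLARY 3.6.** *Let $d=2$ and let $C$ be given by (3.2). For every $n$ there is $K_n$ such that, if $\|\varphi_0\|_E\le L^n$ and $t\ge K_nL\log L$, then*

$$\|\mathrm{Law}(X(t))-\pi\|_{TV}\le L^{-n}.$$

*This remains true if all entries $C(x,y)$ with $|x-y|>K_n\log^2L$ are replaced by zero.*

PROOF. The first statement follows from (2.2) and (3.7).

Given $n'$, (3.6) shows that for large $K_n$ the truncation changes $B$ by at most $L^{-n'}$ in the norm $\|\cdot\|_E$. Let $\tilde R_t$ be the analogue, for the truncated drift, of the matrix $R_t$ in Proposition 2.1. For large $n'$, Duhamel's formula and (3.7) give

$$\|\tilde R_t\|\le KLe^{-ct/(2L)},\qquad\|\tilde R_t-R_t\|\le KL^{2-n'}\,t\,e^{-ct/(2L)}.$$

The covariance of $(-\Delta)^{1/2}X(t)$ for the truncated drift is $2\int_0^t\tilde R_s(-\Delta)\tilde R_s'\,ds$. It therefore differs from $I-R_tR_t'$ by at most $KL^{5-n'}$ in norm. Take $n'$ large and apply Pinsker's inequality again. □

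## 4. The optimal exponent

Let $\Gamma$ be the Dirichlet Green function of the cube $(0,1)^d$, extended by odd reflection. Put

$$J(\xi,\eta)=\big(\Gamma(\xi,\eta),\nabla_\xi\Gamma(\xi,\eta)\big)\in\mathbb R^{1+d},\qquad Q=[\tfrac14,\tfrac34]^d.$$

For $d=2$ and a corner $o$ of the unit square, put $P_o(\eta)=\partial_{\xi_1}\partial_{\xi_2}\Gamma(o,\eta)$.

Given distinct points $\xi_1,\dots,\xi_n$ of $Q$, consider the linear system

$$Y_i\cdot J(\xi_i,\xi_j)+Y_j\cdot J(\xi_j,\xi_i)=0,\qquad i\ne j, \tag{4.1}$$

for unknowns $Y_i\in\mathbb R^{1+d}$. For $d=2$ we add four real unknowns $\lambda_o$ and the equations

$$Y_i\cdot(P_o,\nabla P_o)(\xi_i)+\lambda_oP_o(\xi_i)=0\qquad\text{for all }i\text{ and }o. \tag{4.2}$$

**LEMMA 4.1.** *For $d\ge3$ there are finitely many interior points of $Q$ for which (4.1) has only the zero solution. For $d=2$ the same holds for the combined system (4.1)–(4.2).*

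PROOF. Let $\xi_1,\xi_2,\dots$ be distinct and dense in the interior of $Q$. For any $\xi\in Q$, the vectors $J(\xi,\xi_j)$ with $\xi_j\ne\xi$ span $\mathbb R^{1+d}$. Indeed, a vector orthogonal to all of them is orthogonal to $J(\xi,\eta)$ for every $\eta\ne\xi$ in the cube, by analyticity. The singularity at $\eta=\xi$ then forces it to vanish. By compactness there is $k$ such that the indices $j\le k$ suffice for every $\xi\in Q$.

For $n\ge k$, a solution on $\xi_1,\dots,\xi_n$ is thus determined by $Y_1,\dots,Y_k$ and, if present, the $\lambda_o$. The spaces of these data decrease with $n$. If none of them is zero, their intersection is nonzero, and there is a nonzero solution on the whole sequence.

Near any point of $Q$ we can solve (4.1) for $Y_i$ using $d+1$ fixed indices $j$. Hence $Y_i=(\alpha,\beta)(\xi_i)$ for a real analytic function $\alpha$ and a real analytic vector field $\beta$ on the interior of $Q$. They satisfy

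$$(\alpha(\xi)+\alpha(\eta))\Gamma+\beta(\xi)\cdot\nabla_\xi\Gamma+\beta(\eta)\cdot\nabla_\eta\Gamma=0,\qquad\xi\ne\eta. \tag{4.3}$$

We show that this solution is zero, which is a contradiction.

Suppose $d\ge3$. Multiply (4.3) by $|\xi-\eta|^{d-2}$ and let $\eta\to\xi$ along a unit vector $e$. This gives $2\alpha=(d-2)\,e\cdot(\nabla\beta)e$ for every $e$. So $\beta$ is a conformal vector field. By Liouville's theorem,

$$\beta(\xi)=\beta_0+S\xi+\lambda\xi+2(\beta_1\cdot\xi)\xi-|\xi|^2\beta_1,$$

with constant vectors $\beta_0,\beta_1$, a scalar $\lambda$ and a skew symmetric matrix $S$. Both $\alpha$ and $\beta$ are polynomials, so (4.3) extends by analyticity to the open unit cube.

Let $\xi$ tend to an interior point of a face. Only the normal derivative of $\Gamma$ in $\xi$ survives, and it is nonzero by Hopf's lemma. So $\beta$ is tangent to every face. The faces through the origin give $\beta_0=\beta_1=0$ and $S=0$. An opposite face gives $\lambda=0$. Thus $\beta=0$ and $\alpha=0$.

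Suppose $d=2$. As $\eta\to\xi$, the sum of the terms of (4.3) containing $\beta$ stays bounded, so $\alpha=0$. The limit then shows that $e\cdot(\nabla\beta)e$ does not depend on $e$. Hence $\beta$ is holomorphic.

Map the square conformally onto the upper half-plane, with coordinate $\zeta$, sending the corners to finite points $\zeta_o$. Write $\tilde\beta$ for the image of the vector field $\beta$. The map is quadratic to leading order at each corner. By conformal invariance of $\Gamma$, the function $P_o$ is therefore a nonzero multiple of the Poisson kernel $\operatorname{Im}(\zeta-\zeta_o)^{-1}$. Equation (4.2) says that the holomorphic function

$$-\frac{\tilde\beta(\zeta)}{(\zeta-\zeta_o)^2}+\frac{\lambda_o}{\zeta-\zeta_o}$$

is real, and hence constant. So $\tilde\beta$ is a polynomial of degree at most two that vanishes at all four points $\zeta_o$. Thus $\beta=0$, and then each $\lambda_o=0$. □

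We use the following standard facts about the lattice Green function. First, $0\le G\le L$ on $\Lambda$, since $G(x,y)\le G(x,x)$ and $G(x,x)$ is the effective resistance to the boundary. Second, extend $G$ by odd reflection, and let $x/L$ stay a fixed distance from $y/L$ and its mirror images. Then $L^{d-2}G(x,y)$ converges uniformly to $\Gamma(x/L,y/L)$, and its difference quotients of every order converge to the corresponding derivatives. See Courant, Friedrichs and Lewy (1928) and, for the difference estimates, Lawler and Limic (2010, Chapter 6).

**THEOREM 4.2.** *Let $C$ be admissible and $M$-local. There is $c=c(d,M)>0$ such that:*

(i) *$\tau(C)\ge cL$ in every dimension;*

(ii) *$\tau(C)\ge cL^2$ if $d\ge3$;*

(iii) *$\tau(C)\ge cL^2$ if $d=2$ and $N(x)\le M$ for every $x$.*

PROOF. By Proposition 2.1 we may assume that $L$ is large. Constants may now depend on $d$ and $M$. On the lattice, $\nabla$ denotes the vector of forward differences. Put

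$$a(x)=\sum_yC(x,y),\qquad b(x)=\sum_yC(x,y)(y-x).$$

With $T_z\psi(x)=\psi(x+z)-\psi(x)-z\cdot\nabla\psi(x)$, we have

$$C\psi(x)=a(x)\psi(x)+b(x)\cdot\nabla\psi(x)+\sum_zC(x,x+z)\,T_z\psi(x). \tag{4.4}$$

In each part we fix finitely many disjoint closed balls in $Q$, independently of $L$ and $C$, and dilate them by $L$. Call a site *good* if $N(x)\le K_1$. By (1.2), $K_1$ can be chosen so that at least half the sites of each ball are good. Let $F$ be the set of good sites in the first ball.

The Fourier multiplier of $T_z$ is bounded by $K|z|^2|k|^2$, so $\|T_z\psi\|\le K|z|^2\|\Delta\psi\|$. At a good site, $|C(x,x+z)|\le K_1(1+|z|)^{-d-3}$. Summing over $z$ in (4.4) gives

$$\|C\psi\|_{\ell^2(F)}\le\max_F|a|\,\|\psi\|+\max_F|b|\,\|\psi\|_E+K\|\Delta\psi\|.$$

Also $\|\psi\|\le L\|\psi\|_E\le L^2\|\Delta\psi\|$. Put

$$Y(x)=\big(L^2a(x),\,Lb(x)\big).$$

By Lemma 2.2, part (i) follows if $|Y|\le KL$ on $F$. Parts (ii) and (iii) follow if $|Y|\le K$ on $F$.

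Let $x$ and $y$ be good sites in different balls, and apply (4.4) to $\psi=G(\cdot,y)$. For $|z|$ below a small fixed multiple of $L$, we have $|T_z\psi(x)|\le K|z|^2L^{-d}$. For the other $z$ we have $|T_z\psi(x)|\le KL$, and their coefficients have total size $O(L^{-d-3})$. The last sum in (4.4) is therefore $O(L^{-d})$. Since $CG$ is skew symmetric,

$$Y(x)\cdot J_L(x,y)+Y(y)\cdot J_L(y,x)=O(1), \tag{4.5}$$

where

$$J_L(x,y)=\big(L^{d-2}G(x,y),\,L^{d-1}\nabla_xG(x,y)\big)=J(x/L,y/L)+o(1).$$

(i) Take any three balls. At good sites $|b|\le K_1$, and $\Gamma$ is bounded below on $Q\times Q$. So (4.5) gives $|a(x)+a(y)|\le K/L$. Applying this to the three pairs formed from one good site in each ball gives $|a|\le K/L$ on $F$, as required.

(ii) Center the balls at the points of Lemma 4.1. The matrix of (4.1) is injective, so all nearby matrices have uniformly bounded left inverses. Take the radii small enough that this applies to the matrix of (4.5), for large $L$ and any choice of one good site in each ball. Then (4.5) gives $|Y|\le K$ on $F$.

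(iii) The argument of (ii) applies once we verify a lattice form of (4.2). By symmetry it suffices to treat the corner $o=0$. Put $x_o=(1,1)$, and let $y/L\in Q$.

For $z$ near the corner, $G(z,y)$ is odd in each coordinate of $z$. Its mixed difference $\nabla_1\nabla_2G(z,y)$ is therefore symmetric about $-\frac12$ in each coordinate. This mixed difference equals $G(x_o,y)$ at $z=0$, and its second differences are $O(L^{-4})$. Summing it over a rectangle gives

$$G(z,y)=z_1z_2\,G(x_o,y)+O(|z|^4L^{-4}),\qquad z\in\Lambda,\ |z|\le L/8.$$

The function $P^L(y)=L^2G(x_o,y)$ converges to $P_o(y/L)$, together with its difference quotients, for $y/L$ in a neighborhood of $Q$.

Since $N(x_o)\le M$, the entries $C(x_o,z)$ with $|z|>L/8$ have total size $O(L^{-5})$. Hence

$$L^4(CG)(x_o,y)=\lambda_oP^L(y)+O(1),\qquad\lambda_o=L^2\sum_zC(x_o,z)z_1z_2.$$

Next apply (4.4) at $y$ to $G(\cdot,x_o)$. Its second differences near $y$ are $O(L^{-4})$, and the distant terms again contribute $O(L^{-4})$. Thus

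$$L^4(CG)(y,x_o)=Y(y)\cdot(P^L,L\nabla P^L)(y)+O(1).$$

The two left sides add to zero. So $Y$ and the four numbers $\lambda_o$ satisfy a small perturbation of (4.1)–(4.2) with bounded right side. As in (ii), Lemma 4.1 gives $|Y|\le K$ on $F$. □

Together with Section 2 and Theorem 3.5, this proves (1.3).
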